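\documentclass[11pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bN}{\mathbf N}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bb}{\mathbf b}
\newcommand{\bk}{\mathbf k}
\newcommand{\bs}{\mathbf s}
\newcommand{\sig}{\boldsymbol\sigma}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\eps}{\boldsymbol\varepsilon}
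\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\vp}{\varphi}
\newcommand{\Cad}{\mathcal C_{ad}}
\newcommand{\D}{\mathcal D}
\newcommand{\CP}{\mathbf{(CP)}}
\newcommand{\SC}{\mathbf{(SC)}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\supp}{supp}

\title{\bf Pointwise stress constraints in planar two-scale phase-field topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the two-scale phase-field model of Auricchio et al.\ for graded elastic structures in two space dimensions, with a pointwise bound on the equivalent stress. The designs are regularized only in $H^1$. The bound may be imposed up to smooth parts of the boundary, but away from corners, changes of boundary condition and rough data. For almost every feasible value of the bound, we prove that every optimal design and its stress are H\"older continuous near the constrained region, and that first order conditions hold with a Radon measure as multiplier. No Slater condition is assumed. When the peak stress is penalized instead, the same conclusions hold with no exceptional values. We also derive the optimality system for $p$-norm stress penalties, and show that along their minimizers the $p$-norm and the peak stress differ by $O(p^{-1}\log p)$.

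\medskip
\noindent{\bf AMS (MOS) subject classification:} 74P05, 49K20, 49N60, 74B05.

\section{Introduction}

Additive manufacturing can produce parts whose outer shape and local density are both prescribed. A light part designed for stiffness may nevertheless fail at a single stress concentration. The natural safety requirement is therefore local: at every point, the equivalent stress should stay below the yield stress of the material placed there.

Auricchio, Bonetti, Carraturo, H\"omberg, Reali and Rocca \cite{source} describe such parts by two phase fields, one for the presence of material and one for its density (see also \cite{carraturo}). Their main result \cite[Thm.~3.4]{source} is a first order optimality system in which the stress enters through an integral $\int_\Omega F(\sig)\,dx$. They name the maximal stress ratio as the quantity one would really like to control, and propose a $p$-norm as its substitute. Their argument differentiates the stress in $L^2$, which suffices neither for the maximum nor for a $p$-norm with large $p$. The difficulty is that an $H^1$ design need not be continuous, so that no $L^\infty$ estimate is available for the stress or its linearization.

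We overcome this difficulty for planar bodies, without a filter and without strengthening the regularization. The stress is monitored in a region which may reach the boundary, but near which the geometry and the loads are regular and the type of boundary condition does not change (Hypothesis~\ref{hyp}). There are two results.

First, Theorem~\ref{main} gives H\"older regularity of minimizers and a full optimality system for the maximal stress ratio. It applies to every minimizer if this ratio is penalized, and to every minimizer for almost every feasible threshold if it is constrained. Nonsmooth criteria and design-dependent yield stresses are allowed. Second, Theorem~\ref{pnorm} gives the optimality system for every $p\in(1,\infty)$, and H\"older estimates which are uniform for $p\ge16$. These yield an error bound for $p$-norm aggregation and, along subsequences, convergence of designs and multipliers as $p\to\infty$. The model of \cite{source} is posed in three dimensions, while its computations are planar. Our results do not cover the three-dimensional case.

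The analysis in \cite{source} builds on that of Blank, Farshbaf-Shaker, Garcke and Styles \cite{bfgs}. Later work on phase-field models for additive manufacturing includes local volume constraints \cite{ehl} and deformations during the building process \cite{bu}. Burger and Stainko \cite{bs} treat local stress constraints through a reformulation with linear and $0$--$1$ constraints, which they then relax by a phase field. Amstutz \cite{amstutz} uses penalties and topological derivatives, and Baumann and Sturm \cite{baumann} study the peak stress through shape derivatives. Aggregation by $p$-norms is common in computations, see e.g.\ \cite{le}. In optimal control, measure multipliers for pointwise gradient constraints go back to Casas and Fern\'andez \cite{cf}, from whom we take the definition of the adjoint state by transposition. In their setting the control is distributed, and the control space is chosen so that the gradient is continuous. For rough coefficients, recent differentiability results such as \cite{abm} work with gradients in $L^q$ for some $q$ close to $2$. We know of no earlier multiplier rule for a pointwise stress bound with designs that are merely in $H^1$.

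Our proof compares a minimizer with its average over short flow lines. By convexity, the averaged stress almost satisfies the constraint. It differs from the stress of the averaged design by a quadratic commutator, which in the plane scales like the Dirichlet energy saved by averaging. The saving involves all high frequencies, whereas the commutator essentially involves one frequency band, and this forces a decay of the spectrum. Several ingredients are classical: regularity by comparison with translates, as in Savar\'e \cite{savare}; the commutator identity of Constantin, E and Titi \cite{cet}; Widman's hole filling \cite{widman}; and Clarke's observation that almost every level of an inequality constraint is calm \cite{clarke}.

Section~\ref{problem} formulates the problems and Section~\ref{results} states the results. Section~\ref{regularity} contains the regularity estimate, and Section~\ref{proofs} derives the optimality conditions. Section~\ref{conclusions} lists what remains open.

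\section{The problem}\label{problem}

Let $\Omega\subset\RR^2$ be a bounded connected Lipschitz domain. Its boundary is the disjoint union of a clamped part $\Gamma_D$ of positive length and a traction part $\Gamma_g$. We write $H^1_D$ for the fields in $H^1(\Omega;\RR^2)$ vanishing on $\Gamma_D$, $\Sy$ for the symmetric $2\times2$ matrices, $\eps(\bv)$ for the symmetric gradient, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$.

A design is a pair $z=(\vp,\chi)$ with values in the triangle $\Delta=\{0\le\chi\le\vp\le1\}$. Given disjoint measurable sets $\Omega_0,\Omega_1\subset\Omega$, possibly empty, and $m\in(0,1)$, put
\begin{align*}
\mathcal C&=\{z\in H^1(\Omega;\RR^2):\ z\in\Delta\text{ a.e.},\ \vp=0\text{ a.e.\ on }\Omega_0,\ \vp=1\text{ a.e.\ on }\Omega_1\},\\
\Cad&=\Big\{z\in\mathcal C:\ \int_\Omega\vp\,dx=m|\Omega|\Big\}.
\end{align*}
The state $(\bu,\sig)\in H^1_D\times L^2(\Omega;\Sy)$ of $z$ is defined by
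\begin{equation}\label{state}
\sig=\K(z)\eps(\bu),\qquad
\int_\Omega\sig:\eps(\bv)=\int_\Omega\vp\,\bff\cdot\bv+\int_{\Gamma_g}\bg\cdot\bv\quad\forall\,\bv\in H^1_D .
\end{equation}
For $\gamma,\kappa_1,\kappa_2>0$ and $\kappa_3,\kappa_4,\kappa_5\ge0$, the reduced cost of \cite{source} is
\begin{gather*}
j(z)=\D(z)+\frac{\kappa_1}{\gamma}\int_\Omega\mathcal W(\vp)+\kappa_3\int_\Omega\vp\,\bff\cdot\bu+\kappa_4\int_{\Gamma_g}\bg\cdot\bu+\kappa_5\int_\Omega F(\sig),\\
\D(z)=\frac{\kappa_1\gamma}2\|\nabla\vp\|_2^2+\frac{\kappa_2}2\|\nabla\chi\|_2^2 .
\end{gather*}
Let $\sigma_e$ be an equivalent stress, $\sigma_y(z)$ the yield stress, and $\omega\ge0$ a weight which selects the region where the stress is monitored. Define
\[
\bs=\frac{\sig}{\sigma_y(z)},\qquad \psi=\omega\,\sigma_e(\bs),\qquad
P_p(z)=|\Omega|^{-1/p}\|\psi\|_p\quad(1<p\le\infty).
\]
Thus $P_p$ is nondecreasing in $p$, and $P_\infty\in[0,\infty]$ is the maximal stress ratio. We consider two problems.

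\medskip
\noindent$\SC_\ell$\quad Minimize $j(z)$ over $z\in\Cad$ subject to $\psi\le\ell$ a.e.\ in $\Omega$.

\smallskip
\noindent$\CP_p$\quad Minimize $J_p(z)=j(z)+\Pi(P_p(z))$ over $z\in\Cad$.

\medskip
\noindent We denote by $V(\ell)$ the optimal value of $\SC_\ell$, and set $\ell_0=\inf_{\Cad}P_\infty$. The function $V$ is nonincreasing.

\begin{remark}
Typical penalties are $\Pi(t)=t$ and $\Pi(t)=(t-1)_+^2$. The second is the one-sided version of the penalty proposed in \cite{source}.
\end{remark}

\section{Main results}\label{results}

Let $S$ be the closure of $\{x\in\Omega:\omega(x)>0\}$, and let $Q=(-1,1)^2$.

\begin{hypothesis}\label{hyp}
The following conditions are assumed throughout.
\begin{itemize}
\item[\bf(H1)] $\mathcal W\in C^1(\RR)$.
\item[\bf(H2)] $\K$ is of class $C^{1,1}$ on $\Delta$, has the usual symmetries, and is uniformly positive definite on $\Sy$.
\item[\bf(H3)] $\bff\in L^4(\Omega;\RR^2)$ and $\bg\in L^2(\Gamma_g;\RR^2)$.
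\item[\bf(H4)] $F\in C^1(\Sy)$, $F\ge0$ and $|F'(\btau)|\le C(1+|\btau|)$. The function $\Pi\in C^1([0,\infty))$ is nondecreasing and unbounded, and $\Pi(\infty)=\infty$.
\item[\bf(H5)] $\sigma_e:\Sy\to\RR$ is convex, positively $1$-homogeneous, and positive away from $0$. Moreover $0<\sigma_y\in C^{1,1}(\Delta)$, $0\le\omega\in C^2(\overline\Omega)$ and $\omega\not\equiv0$.
\item[\bf(H6)] For each $x\in S$ there is a smooth diffeomorphism $\Psi$ of $\overline Q$ onto a neighborhood of $x=\Psi(0)$ such that:
\begin{itemize}
\item[(a)] $Q_*:=Q\cap\Psi^{-1}(\Omega)$ is either $Q$ or $Q\cap\{y_2>0\}$, and $\bff$ is Lipschitz on $\Psi(Q_*)$;
\item[(b)] $\Psi(Q)\cap\partial\Omega$ lies in $\Gamma_D$, or it lies in $\Gamma_g$ and $\bg$ is Lipschitz on it;
\item[(c)] if $y,y+te_1\in Q$, $t>0$ and $\Psi(y)\in\Omega_k$, then $\Psi(y+te_1)\in\Omega_k$ $(k=0,1)$.
\end{itemize}
\item[\bf(H7)] There are Lipschitz designs $z^\pm\in\mathcal C$ with $\int_\Omega\vp^-<m|\Omega|<\int_\Omega\vp^+$.
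\end{itemize}
\end{hypothesis}

\begin{remark}
Condition (H5) covers the plane stress criteria of von Mises, Tresca and Hill. Conditions (H6)(c) and (H7) can be met if $\Omega_0,\Omega_1$ are empty or are Lipschitz domains with disjoint closures contained in $\Omega$, and $|\Omega_1|<m|\Omega|<|\Omega|-|\Omega_0|$. If, in addition, $\partial\Omega$ is smooth, $\Gamma_D$ is a union of its components and the loads are Lipschitz, one may take $\omega\equiv1$. For a rectangular cantilever with piecewise Lipschitz traction and Lipschitz body force, $\omega$ only has to vanish near the corners and the jumps of $\bg$. At corners and at junctions of $\Gamma_D$ and $\Gamma_g$, the stress can be unbounded even for a homogeneous material.
\end{remark}

We fix charts $\Psi_1,\dots,\Psi_I$ as in (H6) such that the sets $\Psi_i(\frac14Q)$ cover $S$. Put
\[
\Omega(x,r)=\{x'\in\Omega:|x'-x|<r\},\qquad
\|v\|_{\alpha;x,r}=\sup_{\Omega(x,r)}|v|+r^\alpha[v]_{C^{0,\alpha}(\Omega(x,r))}.
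\]
For $x\in S$ and $r\le r_0$, with $r_0$ small, $\Omega(x,r)$ is star-shaped with respect to a disc of radius comparable to $r$. Hence the scaled Poincar\'e and Sobolev inequalities hold there uniformly. We say that $v$ is \emph{H\"older near $S$} if $\sup_{x\in S}\|v\|_{\alpha;x,r}<\infty$ for some $\alpha,r>0$.

We first recall the linear theory. For $z\in\mathcal C$, consider the solution $\bw\in H^1_D$ of
\begin{equation}\label{lin}
\int_\Omega\K(z)\eps(\bw):\eps(\bv)=\int_\Omega R:\nabla\bv+\int_\Omega\bb\cdot\bv+\int_{\Gamma_g}\bk\cdot\bv\qquad\forall\,\bv\in H^1_D .
\end{equation}
By Korn's inequality, $\|\bw\|_{H^1}\le C(\|R\|_2+\|\bb\|_2+\|\bk\|_{L^2})$.

\smallskip
\emph{$L^q$ estimates.} In a bounded $C^1$ domain, the Dirichlet and traction problems of elasticity with VMO coefficients are well posed in $W^{1,q}$ for all $1<q<\infty$, the latter modulo rigid motions. See \cite[Thms.~6.1, 6.2]{shen}; the periodicity assumed there is no restriction when the period is fixed and large. The constants depend on the coefficients through their ellipticity bounds and VMO modulus. By Poincar\'e's inequality, a compact subset of $H^1$ in the plane has a uniform VMO modulus. Applying this in a smooth subdomain of a chart, we obtain
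\begin{equation}\label{Lq}
\|\nabla\bw\|_q\le C\sup\Big\{\int_\Omega\K(z)\eps(\bw):\eps(\bv):\ \bv\text{ Lipschitz},\ \bv|_{\Gamma_D}=0,\ \|\bv\|_{W^{1,q'}}\le1\Big\}
\end{equation}
for every $\bw\in W^{1,\min(q,2)}$ which vanishes on $\Gamma_D$ and outside some $\Psi_i(\frac78Q)$. Here $C$ is uniform for $z$ in an $H^1$-compact subset of $\mathcal C$ and, by interpolation, for $q$ in a compact interval.

If $\bw$ solves \eqref{lin} and $\zeta\in C^1(\overline\Omega)$, then $\zeta\bw$ solves \eqref{lin} with data
\begin{equation}\label{cutoff}
\zeta R+\K(z)(\bw\otimes\nabla\zeta),\qquad \zeta\bb+(R-\K(z)\eps(\bw))\nabla\zeta,\qquad\zeta\bk .
\end{equation}
In the plane $H^1\subset L^q$ and $W^{1,q'}\subset L^2$. So, for $2\le q<\infty$ and $\supp\zeta\subset\bigcup_i\Psi_i(\frac78Q)$, a partition of unity gives
\begin{equation}\label{weighted}
\|\zeta\nabla\bw\|_q\le C\big(\|\zeta R\|_q+\|R\|_2+\|\bb\|_2+\|\bk\|_{L^2}+\|\zeta\bk\|_{L^\infty}\big).
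\end{equation}
In particular, $P_p$ is finite on $\mathcal C$ when $p<\infty$.

\smallskip
\emph{Schauder estimates} (see \cite{adn} and \cite[Ch.~5]{gm}). Let $x\in S$, $2r\le r_0$ and $0<\alpha\le\frac14$. The solution of \eqref{lin} satisfies
\begin{equation}\label{schauder}
\|\nabla\bw\|_{\alpha;x,r}\le C\big(r^{-1}\|\nabla\bw\|_{L^2(\Omega(x,2r))}+\|R\|_{\alpha;x,2r}+r^{1/2}\|\bb\|_{L^4(\Omega(x,2r))}+\|\bk\|_{\alpha;x,2r}\big),
\end{equation}
where $C$ depends on $z$ only through a bound for $\|z\|_{\alpha;x,2r}$. The last norm is taken on the part of $\Gamma_g$ within distance $2r$ of $x$.

\begin{theorem}\label{existence}
We have $\ell_0<\infty$. Problem $\SC_\ell$ has a minimizer for every $\ell>\ell_0$, and $\CP_p$ has one for every $p\in(1,\infty]$. The minimizers of all the problems $\CP_p$, $16\le p\le\infty$, form a compact subset of $H^1$, and their values $P_p$ are uniformly bounded.
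\end{theorem}

\begin{proof}
Some convex combination $z^0$ of $z^\pm$ lies in $\Cad$, and $P_\infty(z^0)<\infty$ by \eqref{schauder}. Since $j-\D$ is bounded on $\mathcal C$, the sublevel sets of $j$ are bounded in $H^1$. Let $z_n\rightharpoonup z$ in $H^1$ and a.e. Subtracting the state equations and using dominated convergence, we see that the states converge strongly in $H^1\times L^2$. Hence $j-\D$ converges, and every $P_p$ is lower semicontinuous by Fatou's lemma. Existence follows by the direct method.

Now let $z_n$ minimize $\CP_{p_n}$, with $p_n\to p\in[16,\infty]$. The inequality $J_{p_n}(z_n)\le J_\infty(z^0)$ bounds $P_{p_n}(z_n)$ and $\|z_n\|_{H^1}$. Let $z$ be the weak limit of a subsequence. For $s<p$ we have $P_s(z)\le\liminf P_{p_n}(z_n)$, so this also holds for $s=p$. Moreover $P_{p_n}(z')\to P_p(z')$ for every $z'\in\Cad$. Therefore
\[
J_p(z)\le\liminf J_{p_n}(z_n)\le\limsup J_{p_n}(z_n)\le J_p(z').
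\]
Thus $z$ minimizes $\CP_p$. The choice $z'=z$ gives $\D(z_n)\to\D(z)$, so the convergence is strong.
\end{proof}

Next we introduce the adjoint system at a design $\bar z$; bars denote the associated quantities. Let $\mu\ge0$ be a finite Radon measure on $S$, and let $\bN$ be a bounded Borel field with values in $\Sy$. Formally, the system is
\begin{equation}\label{adjformal}
\begin{gathered}
\Sig=\eps(\bU)-\kappa_5F'(\bar\sig)-\frac{\omega}{\sigma_y(\bar z)}\bN\mu,\qquad
-\dive(\K(\bar z)\Sig)=\kappa_3\bar\vp\bff,\\
\K(\bar z)\Sig\,\mathbf n=\kappa_4\bg\ \text{ on }\Gamma_g,\qquad\bU=0\ \text{ on }\Gamma_D .
\end{gathered}
\end{equation}
If $\mu$ has an $L^2$ density, it has a unique weak solution in $H^1_D\times L^2$. For general $\mu$, suppose that $\bar z$ is H\"older near $S$, and let $\mathcal Y$ be the space of fields in $L^2(\Omega;\Sy)$ which are H\"older near $S$. A \emph{transposition solution} consists of $\bU\in L^{4/3}(\Omega;\RR^2)$ and a linear functional $\Sig$ on $\mathcal Y$ such that
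\begin{align}
\langle\Sig,\K(\bar z)\eps(\bv)\rangle&=\kappa_3\int_\Omega\bar\vp\,\bff\cdot\bv+\kappa_4\int_{\Gamma_g}\bg\cdot\bv,\label{adj1}\\
\langle\Sig,\btau\rangle&=-\int_\Omega\bU\cdot\dive\btau-\kappa_5\int_\Omega F'(\bar\sig):\btau-\int_S\frac{\omega}{\sigma_y(\bar z)}\bN:\btau\,d\mu.\label{adj2}
\end{align}
Here $\bv\in H^1_D$ is arbitrary with $\eps(\bv)\in\mathcal Y$, and $\btau\in\mathcal Y$ is arbitrary with $\dive\btau\in L^4$ and $\btau\mathbf n=0$ weakly on $\Gamma_g$.

\begin{theorem}\label{main}
Let $\Omega\subset\RR^2$ and assume Hypothesis~\ref{hyp}. Suppose that either
\begin{itemize}
\item[\rm(A)] $\bar z$ minimizes $\SC_\ell$, where $\ell>\ell_0$ is a point of differentiability of $V$ (as almost every $\ell>\ell_0$ is), and $\lambda=-V'(\ell)$; or
\item[\rm(B)] $\bar z$ minimizes $\CP_\infty$, $\ell=P_\infty(\bar z)$ and $\lambda=\Pi'(\ell)$.
\end{itemize}
Then $\bar z$ and $\bar\sig$ are H\"older near $S$. There are a Radon measure $\mu\ge0$ on $S$ and a Borel field $\bN$ with
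\begin{equation}\label{compl}
\mu(S)=\lambda,\qquad\supp\mu\subset\{\bar\psi=\ell\},\qquad\bN\in\partial\sigma_e(\bar\sig)\quad\mu\text{-a.e.},
\end{equation}
such that the unique transposition solution $(\bU,\Sig)$ of \eqref{adjformal} satisfies
\begin{equation}\label{VI}
\begin{aligned}
&\kappa_1\gamma\int_\Omega\nabla\bar\vp\cdot\nabla(\vp-\bar\vp)+\kappa_2\int_\Omega\nabla\bar\chi\cdot\nabla(\chi-\bar\chi)\\
&\quad+\int_\Omega\Big(\frac{\kappa_1}\gamma\mathcal W'(\bar\vp)+\bff\cdot(\bU+\kappa_3\bar\bu)\Big)(\vp-\bar\vp)\\
&\quad-\big\langle\Sig,\K'(\bar z)[z-\bar z]\,\eps(\bar\bu)\big\rangle
-\int_S\bar\psi\,\frac{\sigma_y'(\bar z)[z-\bar z]}{\sigma_y(\bar z)}\,d\mu\ \ge\ 0
\end{aligned}
\end{equation}
for all $z=(\vp,\chi)\in\Cad$ which are H\"older near $S$. These designs are $H^1$-dense in $\Cad$.
\end{theorem}

\begin{theorem}\label{pnorm}
Let $\Omega\subset\RR^2$, assume Hypothesis~\ref{hyp}, and suppose that no admissible design has $\psi\equiv0$. For $1<p<\infty$, let $z_p$ be any minimizer of $\CP_p$, with stress $\sig_p$ and stress ratio $\psi_p$.
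\begin{itemize}
\item[\rm(i)] There is a measurable field $\bN_p\in\partial\sigma_e(\sig_p)$ such that \eqref{adjformal} and \eqref{VI} hold at $\bar z=z_p$ for all $z\in\Cad$, with $(\bU,\Sig)\in H^1_D\times L^2$ and
\[
d\mu_p=\Pi'(P_p(z_p))\Big(\frac{\psi_p}{P_p(z_p)}\Big)^{p-1}\frac{dx}{|\Omega|}.
\]
\item[\rm(ii)] For $p\ge16$, the fields $z_p$ and $\sig_p$ are H\"older near $S$, with exponent, radius and norm bound independent of $p$. With $C$ independent of $p$,
\[
0\le P_\infty(z_p)-P_p(z_p)\le C\frac{\log p}p,\qquad
0\le J_\infty(z_p)-\min_{\Cad}J_\infty\le C\frac{\log p}p .
\]
\item[\rm(iii)] Every sequence $p\to\infty$ has a subsequence along which $z_p$ converges in $H^1$ to a minimizer $\bar z$ of $\CP_\infty$, $(z_p,\sig_p)\to(\bar z,\bar\sig)$ uniformly on $S$, and $(\mu_p,\bN_p\mu_p)\to(\mu,\bN\mu)$ weakly-$*$, where $(\mu,\bN)$ is as in case {\rm(B)} of Theorem~\ref{main}.
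\end{itemize}
\end{theorem}

\begin{remark}
For $\mu=0$ one recovers the system of \cite[Thm.~3.4]{source}, except for the sign of the adjoint body force and a factor $\kappa_3$ printed there in front of the derivatives of $\K$. We do not use the convexity of $F$ assumed in \cite{source}. We have added the growth condition in (H4), which makes $\int_\Omega F(\sig)$ differentiable on $L^2$.
\end{remark}

\section{Regularity of optimal designs}\label{regularity}

Both theorems rest on the following estimate.

\begin{proposition}\label{reg}
Let $\mathcal K\subset\Cad$ be compact in $H^1$, and let $M>0$. There are $\alpha,r,C>0$ with the following property. If $p\in[16,\infty]$, $z\in\mathcal K$, $P_p(z)\le M$ and
\begin{equation}\label{quasi}
j(z)\le j(z')+M\big(P_p(z')-P_p(z)\big)_+\qquad\forall\,z'\in\Cad,
\end{equation}
then $\|z\|_{\alpha;x,r}+\|\sig\|_{\alpha;x,r}\le C$ for all $x\in S$.
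\end{proposition}

In this section $z$ and $p$ are as in the proposition, $\eps=\eps(\bu)$, and $0<h\le h_0$ with $h_0$ small. The number $h_0$, the constants $c,C>0$ and those implicit in $\lesssim$ depend only on the data, $\mathcal K$ and $M$. By (H2) and (H5),
\begin{equation}\label{apriori}
\|\omega\eps\|_p\lesssim1 .
\end{equation}

\subsection{The competitor}

Choose $\zeta_0\in C_c^\infty(\frac78Q;[0,1])$ equal to $1$ on $\frac34Q$. Let $\Phi^i_t$ be the flow of the push-forward of $\zeta_0e_1$ under $\Psi_i$, extended by zero. By (H6) it preserves $\Omega$, $\Gamma_D$ and $\Gamma_g$, and for $t\ge0$ it maps each $\Omega_k$ into itself. For $t\in[0,1]^I$ put
\[
\Phi_t=\Phi^1_{ht_1}\circ\dots\circ\Phi^I_{ht_I},\qquad v^t=v\circ\Phi_t,\qquad Av=\int_{[0,1]^I}v^t\,dt .
\]
Vectors and tensors are treated componentwise. Then $A=A_I\cdots A_1$, where $A_iv=\int_0^1v\circ\Phi^i_{ht}\,dt$. The map $\Phi_t-\mathrm{id}$ and its derivatives in $(t,x)$ are $O(h)$. On $\Omega$ this map vanishes outside $O=\Omega\cap\bigcup_i\Psi_i(\supp\zeta_0)$. We have
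\begin{equation}\label{crude}
\|\nabla\bu\|_{L^8(O)}\lesssim1,\qquad\|z^t-z\|_2\lesssim h,\qquad\|z^t-z\|_{8/3}\lesssim h^{3/4}.
\end{equation}
The first bound is \eqref{weighted}, the second follows by integration along the flows, and the third by interpolation with $L^\infty$.

Since $\mathcal C$ is closed and convex, $Az\in\mathcal C$. Its volume differs from $m|\Omega|$ by $O(h)$. By (H7), for a suitable sign and some $0\le\theta\lesssim h$,
\[
z_h=(1-\theta)Az+\theta z^\pm\in\Cad .
\]
Let $(\bu_h,\sig_h)$ be its state. The map $(z,h)\mapsto Az$ is continuous from $\mathcal K\times[0,h_0]$ to $H^1$. Hence $z_h\to z$ in $H^1$ as $h\to0$, and all the $z_h$ lie in one compact set. In particular, \eqref{weighted} holds uniformly with $z_h$ in place of $z$.

For $x\in S$ and a fixed large $L$ we use the scaled norms
\[
\|v\|_x=\|v\|_{1/4;x,2h},\qquad
|v|_{x,s}=h^{-2/s}\big(\|v\|_{L^s(\Omega(x,Lh))}+h\|\nabla v\|_{L^s(\Omega(x,Lh))}\big).
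\]
The Sobolev and H\"older inequalities give
\begin{equation}\label{product}
|vw|_{x,4/3}\lesssim|v|_{x,2}\,|w|_{x,3/2}.
\end{equation}

\begin{lemma}\label{smooth}
If $\rho=\rho(t,x')$ satisfies $|\rho|+|\nabla_t\rho|+h|\nabla_{x'}\rho|\le1$, then
\[
\Big\|\int_{[0,1]^I}\rho(t,\cdot)\,v^t\,dt\Big\|_x\lesssim|v|_{x,4/3}\qquad\forall\,x\in S .
\]
In particular, $\|Az\|_x+\|z_h\|_x\lesssim1$.
\end{lemma}

\begin{proof}
Choose $i$ with $x\in\Psi_i(\frac14Q)$ and freeze $t_k$ for $k\ne i$. Then $\Phi_t=\Theta_1\circ\Phi^i_{ht_i}\circ\Theta_2$, where $\Theta_1,\Theta_2$ are uniformly bi-Lipschitz and move points by $O(h)$. Near $x$, the flow $\Phi^i$ is a translation in the chart. After changing variables and dilating by $1/h$, the integral in $t_i$ becomes
\[
\int_{y_1}^{y_1+1}\tilde\rho(t-y_1,y)\,\tilde v(t,y_2)\,dt .
\]
Here $\tilde\rho$ is bounded and Lipschitz, and $\tilde v$ is defined on a rectangle of size comparable to $1$, with $\|\tilde v\|_{W^{1,4/3}}\lesssim|v|_{x,4/3}$. The map $y_2\mapsto\tilde v(\cdot,y_2)\in L^{4/3}$ has $C^{0,1/4}$ norm at most $C\|\tilde v\|_{W^{1,4/3}}$. The kernel $y\mapsto1_{[y_1,y_1+1]}\tilde\rho(\cdot-y_1,y)\in L^4$ has bounded $C^{0,1/4}$ norm. Apply H\"older's inequality and integrate over the frozen parameters.
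\end{proof}

\subsection{Estimates at scale $h$}

Take $\zeta_1\in C_c^\infty(\frac58Q;[0,1])$ equal to $1$ on $\frac12Q$. Let $Z_i\in H^1(\RR^2)$ be the function $\zeta_1\,(z\circ\Psi_i)$, reflected evenly in $y_2$ in the case of a boundary chart. Let $\nu$ be the image of the measure $\sum_i|\xi|^2|\widehat Z_i(\xi)|^2d\xi$ under $\xi\mapsto|\xi_1|$. Its total mass is $\lesssim1$. With an exponent $\delta\in(0,\frac14]$ to be fixed in Lemma~\ref{second}, define
\[
T(h)=\nu\big([1/h,\infty)\big),\qquad
B(h)=h^\delta+\int\min\Big(hk,\frac1{hk}\Big)^\delta d\nu(k),\qquad E(h)=T(h)+B(h).
\]
Thus $T$ measures the frequencies above $1/h$, and $B$ those near $1/h$. We omit the argument $h$, and note that $h^{1/4}\le B\le E\lesssim1$.

\begin{lemma}\label{gain}
$j(z_h)\le j(z)-cT+Ch^{3/4}$.
\end{lemma}

\begin{proof}
Put $[v]_i^2=\int_0^1\|\nabla(v\circ\Phi^i_{ht}-v)\|_2^2\,dt$. Since $\D$ is quadratic,
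\[
\D(A_iv)=\int_0^1\D(v\circ\Phi^i_{ht})\,dt-\frac12\int_0^1\!\!\int_0^1\D(v\circ\Phi^i_{ht}-v\circ\Phi^i_{ht'})\,dt\,dt' .
\]
The first term is at most $(1+Ch)\D(v)$. By the group property, the double integral is at least $c\int_0^{1/2}\|\nabla(v\circ\Phi^i_{ht}-v)\|_2^2\,dt$. This is at least $c[v]_i^2$, as one sees by splitting a step into two halves. With $v_0=z$ and $v_i=A_iv_{i-1}$ we obtain
\[
\D(Az)\le\D(z)+Ch-c\sum_i[v_{i-1}]_i^2 .
\]
Since $\|\nabla(v_i-v_{i-1})\|_2\le[v_{i-1}]_i$ and $[v]_i\lesssim\|\nabla v\|_2$, we have $[z]_i\lesssim\sum_{k\le i}[v_{k-1}]_k$. Next, $\int_0^1|e^{\mathrm iht\xi_1}-1|^2dt\ge c$ when $h|\xi_1|\ge1$. Plancherel's theorem therefore gives
\[
T\lesssim\sum_i\int_0^1\|\nabla(Z_i(\cdot+hte_1)-Z_i)\|^2_{L^2(\RR^2)}\,dt\lesssim\sum_i[z]_i^2+h^2 .
\]
As $\|z_h-Az\|_{H^1}\lesssim h$, it follows that $\D(z_h)\le\D(z)-cT+Ch$. Finally, \eqref{crude} yields
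\[
\|\bu_h-\bu\|_{H^1}+\|\sig_h-\sig\|_2\lesssim\big\||z_h-z|(|\eps|+|\bff|)\big\|_2\lesssim h^{3/4},
\]
so the other terms of $j$ change by $O(h^{3/4})$.
\end{proof}

\begin{lemma}\label{fourier}
For every disc $D$ of radius $r\ge h$, every $s\in[8,16]$ and every $t\in[0,1]^I$,
\begin{equation}\label{four}
\|\nabla Z_i\|^2_{L^2(D)}\lesssim(r/h)^\delta E,\qquad\|z^t-z\|^2_{L^s(S)}\lesssim h^{4/s}B .
\end{equation}
\end{lemma}

\begin{proof}
Split $\nabla Z_i$ at the frequency $|\xi_1|=1/r$. For the high part use Plancherel's theorem. For the low part use H\"older's inequality and $\dot H^{1/4}(\RR)\subset L^4(\RR)$ in the variable $y_1$. This gives
\[
\|\nabla Z_i\|^2_{L^2(D)}\lesssim\int\min(rk,1)^{1/2}d\nu\le(r/h)^\delta\int\min(hk,1)^\delta d\nu\le(r/h)^\delta E .
\]
For the second bound put $\beta=\frac12-\frac1s$. Apply $\dot H^\beta(\RR)\subset L^s(\RR)$ in each variable, together with Minkowski's inequality. For $|y'|\lesssim h$ we get
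\[
\|Z_i(\cdot+y')-Z_i\|^2_{L^s(\RR^2)}\lesssim\int|\xi_1|^{2\beta}|\xi|^{2\beta}\min(h|\xi|,1)^2|\widehat Z_i|^2d\xi .
\]
With $a=h|\xi_1|\le b=h|\xi|$, the weight in this integral is
\[
h^{4/s}|\xi|^2\,a^{2\beta}b^{2\beta-2}\min(b,1)^2\le h^{4/s}|\xi|^2\min(a^{2\beta},a^{-4/s})\le h^{4/s}|\xi|^2\min(a,1/a)^\delta .
\]
So the integral is $\lesssim h^{4/s}B$.

It remains to pass from translations to $\tilde\Phi=\Psi_i^{-1}\circ\Phi_t\circ\Psi_i$. Let $g_i(y)$ be the mean of $|Z_i(y+y')-Z_i(y)|$ over $|y'|<Ch$, with $C$ large. Comparing both values with the mean of $Z_i$ on the disc of radius $h$ about $y$, we find $|Z_i\circ\tilde\Phi-Z_i|\lesssim g_i+g_i\circ\tilde\Phi$ on $\frac14Q_*$. Since $\|g_i\|^2_{L^s}\lesssim h^{4/s}B$, the claim follows.
\end{proof}

From now on $q\in[\frac{16}9,2]$ is given by $\frac1q=\frac12+\frac1p$.

\begin{lemma}\label{second}
If $\delta$ is small enough, depending only on the data and $\mathcal K$, then
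\[
\|\nabla^2(\omega\bu)\|^2_{L^q(\Omega(x,Lh))}\lesssim E\qquad\forall\,x\in S .
\]
\end{lemma}

\begin{proof}
Let $x=\Psi_i(y_0)$ with $y_0\in\frac14Q$. Set
\[
\bw=\zeta_1\,\big((\omega\bu)\circ\Psi_i\big),\qquad
H=\big(|\nabla z|(1+\omega|\eps|)+|\nabla\bu|+1\big)\circ\Psi_i ,
\]
and let $D_r$ be the part of $Q_*$ within distance $r$ of $y_0$. By \eqref{apriori}, \eqref{crude} and \eqref{four},
\begin{equation}\label{H}
\|H\|_{L^q(Q_*)}\lesssim1,\qquad\|H\|^2_{L^q(D_r)}\lesssim(r/h)^\delta E+r^{3/2}\lesssim(r/h)^\delta E\quad(h\le r\le\tfrac18).
\end{equation}
Let $\mathbb A$ be the tensor representing the elastic form in the chart:
\[
\mathbb AX:X'=|\det D\Psi_i|\ \K(z\circ\Psi_i)\big(X(D\Psi_i)^{-1}\big)^{\rm sym}:\big(X'(D\Psi_i)^{-1}\big)^{\rm sym}.
\]
By \eqref{crude}, $\bu$ is bounded on $\Psi_i(\frac34Q_*)$. We use \eqref{cutoff}, and write the Lipschitz traction as a volume term by the divergence theorem. This gives
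\[
\int\mathbb A\nabla\bw:\nabla\bv=\int R:\nabla\bv+\int\bb\cdot\bv,\qquad|R|+|\nabla R|+|\bb|\lesssim H,
\]
for all test fields, which vanish on $\{y_2=0\}$ in a clamped chart. Derivatives of $\K(z)$ act only on the symmetric gradient in the original variables. Hence $|(\partial_k\mathbb A)\nabla\bw|\lesssim H$, and the analogous terms with difference quotients of $\mathbb A$ are bounded in $L^q$. Applying \eqref{Lq} to difference quotients of $\bw$ in $y_1$, we find that $\bY=\partial_1\bw$ satisfies
\begin{equation}\label{Yeq}
\|\bY\|_{W^{1,q}}\lesssim1,\qquad\int\mathbb A\nabla\bY:\nabla\bv=\int G:\nabla\bv,\qquad|G|\lesssim H .
\end{equation}
The equation $-\dive(\mathbb A\nabla\bw-R)=\bb$ now shows that $(\mathbb A\nabla\bw)e_2\in W^{1,q}$. In this expression the matrix multiplying $\partial_2\bw$ is uniformly positive definite and belongs to $H^1\cap L^\infty$. Thus $\partial_2\bw\in W^{1,1}$, and the product rule yields
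\begin{equation}\label{normal}
|\nabla^2\bw|\lesssim|\nabla\bY|+H .
\end{equation}

We estimate $\nabla\bY$ by hole filling. Suppose first that $D_{2r}$ is a disc, or a half disc centered on $\{y_2=0\}$. Let $\zeta$ be a cutoff between $D_r$ and $D_{2r}$. Let $\bY_*$ be the mean of $\bY$ on $D_{2r}\setminus D_r$, and $\bv_*$ the mean of a test field $\bv$ on $D_{2r}$. For a clamped half disc take both to be zero. By \eqref{Yeq},
\begin{align*}
\int\mathbb A\nabla(\zeta(\bY-\bY_*)):\nabla\bv={}&\int\mathbb A((\bY-\bY_*)\otimes\nabla\zeta):\nabla\bv+\int G:\nabla(\zeta(\bv-\bv_*))\\
&-\int\mathbb A\nabla\bY:((\bv-\bv_*)\otimes\nabla\zeta).
\end{align*}
Poincar\'e's inequality and \eqref{Lq} give
\[
\int_{D_r}|\nabla\bY|^q\le C\int_{D_{2r}\setminus D_r}|\nabla\bY|^q+C\int_{D_{2r}}H^q .
\]
Adding $C\int_{D_r}|\nabla\bY|^q$ to both sides, we obtain, with $\vartheta<1$ independent of $q$,
\[
\|\nabla\bY\|_{L^q(D_r)}\le\vartheta\|\nabla\bY\|_{L^q(D_{2r})}+C\|H\|_{L^q(D_{2r})}.
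\]
For a general center, iterate until the discs reach the boundary, then continue with half discs about the projection of $y_0$. The change of center costs a bounded number of dyadic steps. Hence
\[
\|\nabla\bY\|_{L^q(D_r)}\lesssim\sum_{k\ge0,\ 2^kr\le1/8}\vartheta^k\|H\|_{L^q(D_{2^kr})}+\vartheta^{\log_2(1/r)} .
\]
Fix $\delta\in(0,\frac14]$ with $2^{\delta/2}\vartheta<1$, and take $r=Ch$. By \eqref{H} the right-hand side is $\lesssim E^{1/2}$. The lemma follows from \eqref{normal} and \eqref{H}.
\end{proof}

\subsection{The stress of the competitor}

\begin{lemma}\label{stress}
For every $\eta\in(0,1)$, with $C$ independent of $\eta$,
\[
P_p(z_h)\le P_p(z)+C(\eta T+\eta^{-2}B).
\]
\end{lemma}

\begin{proof}
Let $S_h=\{x\in\Omega:\omega(x)>h^{1/2}\}$. For $x\in S_h$ we have $\omega/\omega(x)=1+O(h^{1/2})$ on $\Omega(x,Lh)$.

\emph{Step 1: the error equation.} Testing \eqref{state} with $\bv\circ\Phi_t^{-1}$ gives
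\begin{equation}\label{piola}
\int_\Omega(\sig^t\cof D\Phi_t):\nabla\bv=\int_\Omega(\vp\bff+\bb_t)\cdot\bv+\int_{\Gamma_g}(\bg+\bk_t)\cdot\bv .
\end{equation}
By (H6) and \eqref{crude}, $\|\bb_t\|_2+\|\bk_t\|_{L^\infty}\lesssim h$ and $\|\bb_t\|_\infty+\operatorname{Lip}\bk_t\lesssim1$. For $\LL=\K$ and for $\LL=\K/\sigma_y$, write
\[
R_\LL:=A(\LL(z)\eps)-\LL(z_h)\eps(A\bu)=R_0+R_1,
\]
where
\begin{align*}
R_0&=A(\LL(z)\eps)-\LL(Az)A\eps,\\
R_1&=(\LL(Az)-\LL(z_h))A\eps+\LL(z_h)(A\eps-\eps(A\bu)).
\end{align*}
Put also $R_2=\int\sig^t(\cof D\Phi_t-\mathrm{Id})\,dt$. Averaging \eqref{piola}, we see that $\bw=\bu_h-A\bu$ solves \eqref{lin} for the design $z_h$, with
\begin{equation}\label{data}
R=R_\K+R_2,\qquad\bb=(\vp_h-\vp)\bff-\int\bb_t\,dt,\qquad\bk=-\int\bk_t\,dt .
\end{equation}
We claim that, for $n=0,1,2$ and $x\in S_h$,
\begin{equation}\label{claim}
\|R_n\|_2\lesssim h^{3/4},\qquad\|\omega R_n\|_4\lesssim h^{1/2-2/p}B,\qquad\omega(x)\|R_n\|_x\lesssim h^{-2/p}E .
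\end{equation}

\emph{Step 2: the integral bounds.} We have $|R_1|+|R_2|\lesssim hA|\nabla\bu|$, so the first two bounds for $n=1,2$ follow from \eqref{crude}. The identity $R_0=\int(\LL(z^t)-\LL(Az))\eps^t\,dt$ and \eqref{crude} give $\|R_0\|_2\lesssim h^{3/4}$. Since $\int(z^t-Az)\,dt=0$, Taylor's formula also gives
\begin{equation}\label{quad}
|R_0|\lesssim\int\big(|z^t-Az|\,|\eps^t-\eps|+|z^t-Az|^2|\eps|\big)\,dt .
\end{equation}
By \eqref{piola}, $\bu^t-\bu$ solves \eqref{lin} for the design $z$, with loads $\bb_t,\bk_t$ and
\[
R'=\K(z)\eps(\bu^t)-\sig^t\cof D\Phi_t,\qquad|R'|\lesssim|z^t-z|\,|\eps^t|+h|\nabla\bu|\circ\Phi_t .
\]
Thus $\|R'\|_2\lesssim h^{3/4}$. Define $s\in[8,16]$ by $\frac1s=\frac18-\frac1p$. Using $\omega\le\omega^t+Ch$, \eqref{apriori} and \eqref{four}, we find
\[
\|\omega R'\|_8\lesssim\|z^t-z\|_{L^s(S)}+h\lesssim h^{1/4-2/p}B^{1/2}.
\]
Since $|\eps^t-\eps(\bu^t)|\lesssim h|\nabla\bu|\circ\Phi_t$, estimate \eqref{weighted} yields
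\[
\|\omega(\eps^t-\eps)\|_8\lesssim h^{1/4-2/p}B^{1/2}.
\]
By \eqref{apriori} and \eqref{four}, $\|\,|z^t-Az|\,\omega\eps\|_8$ obeys the same bound, while $\|z^t-Az\|_{L^8(S)}\lesssim h^{1/4}B^{1/2}$. Inserting these estimates in \eqref{quad} proves the second bound in \eqref{claim} for $n=0$.

\emph{Step 3: the H\"older bounds.} Fix $x\in S_h$ and put $\Lambda=h^{-2/p}/\omega(x)\gtrsim1$. Let $z_*$ and $\eps_*$ be the means of $z$ and $\eps$ on $\Omega(x,Lh)$. On this set $\omega|\nabla^2\bu|\lesssim|\nabla^2(\omega\bu)|+|\nabla\bu|+1$. Note also that $h^{1-2/q}=h^{-2/p}$. Lemmas~\ref{fourier} and~\ref{second}, together with \eqref{apriori} and \eqref{crude}, therefore give
\begin{gather*}
|z-z_*|_{x,2}\lesssim E^{1/2},\qquad|\eps-\eps_*|_{x,3/2}\lesssim\Lambda E^{1/2},\\
|\eps_*|\lesssim\Lambda,\qquad|\nabla\bu|_{x,3/2}\lesssim h^{-1/4}+\Lambda .
\end{gather*}
Let $\mathbb Q(\cdot)=\LL(\cdot)-\LL(z_*)-\LL'(z_*)[\,\cdot-z_*]$. Then $|\mathbb Q|\lesssim|\cdot-z_*|^2$ and $|\mathbb Q'|\lesssim|\cdot-z_*|$. Since $A$ preserves constants,
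\begin{align*}
R_0={}&A\big((\LL(z)-\LL(z_*))(\eps-\eps_*)\big)-(\LL(Az)-\LL(z_*))A(\eps-\eps_*)\\
&+\big(A(\mathbb Q(z))-\mathbb Q(Az)\big)\eps_* .
\end{align*}
By Lemma~\ref{smooth} and \eqref{product}, each term has $\|\cdot\|_x$ norm $\lesssim\Lambda E$.

The fields $A\eps-\eps(A\bu)$ and $R_2$ are averages of $\nabla\bu$ and $\sig$ as in Lemma~\ref{smooth}, with an additional factor $O(h)$. Moreover $\|\LL(Az)-\LL(z_h)\|_x\lesssim h$. Hence
\[
\|R_1\|_x+\|R_2\|_x\lesssim h|\nabla\bu|_{x,3/2}\lesssim h^{3/4}\Lambda\le\Lambda E .
\]
This completes the proof of \eqref{claim}.

\emph{Step 4: the stress error.} Let $\bs_h=\sig_h/\sigma_y(z_h)$ and $\LL=\K/\sigma_y$. Then
\[
\mathbf e:=\bs_h-A\bs=\LL(z_h)\eps(\bw)-R_\LL .
\]
Apply \eqref{weighted} and then \eqref{schauder} to the data \eqref{data}. By \eqref{claim} and $h^{3/4}\le h^{1/2}B$,
\[
\|\omega\mathbf e\|_4\lesssim h^{1/2-2/p}B,\qquad\omega(x)\|\mathbf e\|_{1/4;x,h}\lesssim h^{-2/p}E\quad(x\in S_h).
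\]
Comparing $\mathbf e(x)$ with its mean on $\Omega(x,\eta^4h)$ gives
\[
\|\omega\mathbf e\|_{L^\infty(S_h)}\lesssim h^{-2/p}(\eta E+\eta^{-2}B).
\]
When we interpolate, the powers of $h$ cancel:
\begin{equation}\label{ep}
\|\omega\mathbf e\|_{L^p(S_h)}\le\|\omega\mathbf e\|_{L^\infty(S_h)}^{1-4/p}\|\omega\mathbf e\|_4^{4/p}\lesssim\eta E+\eta^{-2}B .
\end{equation}

\emph{Step 5: conclusion.} On $S_h$, sublinearity of $\sigma_e$ and Jensen's inequality give
\[
\omega\,\sigma_e(\bs_h)\le(1+Ch^{1/2})A\psi+C\omega|\mathbf e| .
\]
A change of variables shows that $\|A\psi\|_p\le(1+Ch)\|\psi\|_p$. For $x\in S\setminus S_h$ we apply \eqref{schauder} to $\bu_h$ itself. Since $\|\nabla\bu_h\|_{L^8(O)}\lesssim1$, this gives $|\nabla\bu_h(x)|\lesssim h^{-1/4}$, so $\omega\,\sigma_e(\bs_h)\lesssim h^{1/4}\le B$ on $\Omega\setminus S_h$. The lemma follows from \eqref{ep} and Minkowski's inequality.
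\end{proof}

\subsection{Proof of Proposition \ref{reg}}

Take $z'=z_h$ in \eqref{quasi}. Lemmas~\ref{gain} and~\ref{stress} give $cT\le C\eta T+C\eta^{-2}B$. Choosing $\eta$ small, we obtain
\begin{equation}\label{TB}
T(h)\le C_*B(h)\qquad(0<h\le1).
\end{equation}
The range $h_0\le h\le1$ is covered by enlarging $C_*$.

Let $0<a\le\delta/2$, $n>1$ and $X_n=\int\min(k,n)^a\,d\nu(k)<\infty$. By Fubini's theorem,
\[
\int_{1/n}^1T(h)\,\frac{dh}{h^{1+a}}\ge\frac{X_n-\nu([0,\infty))}a .
\]
On the other hand,
\[
\int_{1/n}^1\min\Big(hk,\frac1{hk}\Big)^\delta\frac{dh}{h^{1+a}}\le\frac3\delta\min(k,n)^a .
\]
Indeed, the bound by $k^a$ follows from the substitution $h\mapsto hk$, and the bound by $n^a$ from $h^{-a}\le n^a$. Hence \eqref{TB} implies
\[
X_n\le\nu([0,\infty))+\frac{aC_*}\delta(3X_n+2).
\]
Fix $a$ so small that $3aC_*/\delta\le\frac12$, and let $n\to\infty$. We find $\int k^a\,d\nu\lesssim1$, and so
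\[
\int(1+|\xi|^2)(1+|\xi_1|)^a|\widehat Z_i|^2\,d\xi\lesssim1 .
\]
For $\alpha=a/4$, integrating first in $\xi_2$ gives
\[
\int_{\RR^2}\frac{(1+|\xi|)^{2\alpha}\,d\xi}{(1+|\xi|^2)(1+|\xi_1|)^a}\lesssim\int_\RR(1+|\xi_1|)^{2\alpha-1-a}\,d\xi_1<\infty .
\]
By the Cauchy--Schwarz inequality, $\int(1+|\xi|)^\alpha|\widehat Z_i|\,d\xi\lesssim1$. Thus $Z_i$ is bounded in $C^{0,\alpha}(\RR^2)$, and $z$ is bounded in $C^{0,\alpha}(\Psi_i(\frac12Q_*))$. The bound on $\sig$ follows from \eqref{schauder} with a fixed small radius.\qed

\section{Derivation of the optimality conditions}\label{proofs}

\subsection{The linearized system}

Given $\bar z,z\in\Cad$, put $d=z-\bar z$ and $z_\theta=\bar z+\theta d$ for $0\le\theta\le1$. Define $\dot\bu\in H^1_D$, $\dot\sig$ and $\dot\bs$, all linear in $d$, by
\begin{equation}\label{linearized}
\begin{gathered}
\dot\sig=\K(\bar z)\eps(\dot\bu)+\K'(\bar z)[d]\,\eps(\bar\bu),\qquad
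\dot\bs=\frac{\dot\sig-\sigma_y'(\bar z)[d]\,\bar\bs}{\sigma_y(\bar z)},\\
\int_\Omega\dot\sig:\eps(\bv)=\int_\Omega(\vp-\bar\vp)\bff\cdot\bv\qquad\forall\,\bv\in H^1_D .
\end{gathered}
\end{equation}

\begin{lemma}\label{diff}
At $\theta=0$ the state of $z_\theta$ has the right derivative $(\dot\bu,\dot\sig)$ in $H^1\times L^2$, and $\omega\bs$ has the right derivative $\omega\dot\bs$ in $L^p$ for every $p<\infty$. If $\bar z$ and $z$ are H\"older near $S$, then $\bs$ has the right derivative $\dot\bs$ in $C(S;\Sy)$.
\end{lemma}

\begin{proof}
The remainder $\bu_\theta-\bar\bu-\theta\dot\bu$ solves \eqref{lin} for the design $z_\theta$, with $\bb=\bk=0$ and
\[
-R=\big(\K(z_\theta)-\K(\bar z)-\theta\K'(\bar z)[d]\big)\eps(\bar\bu)+\theta\big(\K(z_\theta)-\K(\bar z)\big)\eps(\dot\bu).
\]
We have $|R|\le C\theta^2(|\nabla\bar\bu|+|\nabla\dot\bu|)$, and $\omega\nabla\bar\bu,\ \omega\nabla\dot\bu\in L^p$ by \eqref{weighted}. The energy estimate and \eqref{weighted} give the first two assertions.

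In the H\"older case, $\nabla\bar\bu$ and $\nabla\dot\bu$ are H\"older near $S$ by \eqref{schauder}. Near $S$, the field $R/\theta$ is then bounded in a H\"older norm and tends to zero uniformly. It therefore tends to zero in every H\"older norm of smaller exponent, and \eqref{schauder} applies.
\end{proof}

In particular, $j(z_\theta)$ has a right derivative $j'(\bar z)d$ at $\theta=0$, which is linear in $d$.

\subsection{Proof of Theorem \ref{main}}

\emph{Regularity.} We check \eqref{quasi} with $p=\infty$. Since $j$ is bounded below, it suffices to consider designs $z'$ with $P_\infty(z')\le\ell+1$. In case (B) we use that $\Pi$ is nondecreasing and locally Lipschitz. In case (A), differentiability at $\ell$ gives $V(t)\ge V(\ell)-M(t-\ell)$ for all $t\ge\ell$, if $M$ is large. Since $P_\infty(\bar z)\le\ell$,
\[
j(z')\ge V\big(\max(\ell,P_\infty(z'))\big)\ge j(\bar z)-M\big(P_\infty(z')-P_\infty(\bar z)\big)_+ .
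\]
Proposition~\ref{reg} with $\mathcal K=\{\bar z\}$ shows that $\bar z$ and $\bar\sig$ are H\"older near $S$. The density statement follows from the construction of $z_h$ and Lemma~\ref{smooth}, which apply to any $z\in\Cad$.

\emph{The multiplier.} Let $z\in\Cad$ be H\"older near $S$. We claim that, for some $(\mu,\bN)$ satisfying \eqref{compl} and independent of $z$,
\begin{equation}\label{primal}
j'(\bar z)d+\int_S\omega\,\bN:\dot\bs\,d\mu\ge0 .
\end{equation}
If $P_\infty(\bar z)<\ell$ in case (A), then $z_\theta$ is feasible for small $\theta$, and $V$ is constant on $[P_\infty(\bar z),\ell]$. So $\lambda=0$ and we take $\mu=0$.

Otherwise $P_\infty(\bar z)=\ell$. Recall that $\sigma_e(\btau)=\max_{N\in\partial\sigma_e(0)}N:\btau$, and that the maximizers form $\partial\sigma_e(\btau)$. Consider the nonempty compact set
\[
\mathcal A=\{(x,N)\in S\times\partial\sigma_e(0):\ \omega(x)\,N:\bar\bs(x)=\ell\}.
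\]
Its points satisfy $\bar\psi(x)=\ell$ and $N\in\partial\sigma_e(\bar\sig(x))$. This is also true when $\ell=0$, since then $\bar\sig=0$ on $S$. By Lemma~\ref{diff} and Danskin's formula, $P_\infty(z_\theta)$ has the right derivative
\[
P'=\max_{(x,N)\in\mathcal A}\omega(x)\,N:\dot\bs(x).
\]
In case (A) we differentiate $j(z_\theta)\ge V(P_\infty(z_\theta))$, which is an equality at $\theta=0$. In case (B) we differentiate $J_\infty(z_\theta)\ge J_\infty(\bar z)$. Both give $j'(\bar z)d+\lambda P'\ge0$, that is,
\[
\max_\pi\Big(j'(\bar z)d+\int_{\mathcal A}\omega(x)\,N:\dot\bs(x)\,d\pi(x,N)\Big)\ge0 .
\]
Here $\pi$ runs over the nonnegative measures on $\mathcal A$ of mass $\lambda$, a convex and weakly-$*$ compact set. The expression is affine in $z$, and affine and continuous in $\pi$. By the minimax theorem \cite{sion}, a single $\pi$ serves for all $z$. Let $\mu$ be its first marginal, and let $\bN(x)$ be the conditional mean of $N$ given $x$. Since subdifferentials are closed and convex, we obtain \eqref{compl} and \eqref{primal}.

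\emph{The adjoint state.} For $(R,\bb)\in\mathcal Y\times L^4$, let $\bv\in H^1_D$ be such that
\[
\btau=\K(\bar z)\eps(\bv)+R,\qquad-\dive\btau=\bb,\qquad\btau\mathbf n=0\ \text{ on }\Gamma_g .
\]
By \eqref{schauder}, $\eps(\bv)$ and $\btau$ belong to $\mathcal Y$. So we may define the linear functional
\[
\mathcal L(R,\bb)=\kappa_3\int_\Omega\bar\vp\,\bff\cdot\bv+\kappa_4\int_{\Gamma_g}\bg\cdot\bv+\kappa_5\int_\Omega F'(\bar\sig):\btau+\int_S\frac\omega{\sigma_y(\bar z)}\bN:\btau\,d\mu .
\]
Again by \eqref{schauder}, $\mathcal L(0,\cdot)$ is bounded on $L^4$. Hence there is a unique pair $(\bU,\Sig)$ with
\begin{equation}\label{repr}
\mathcal L(R,\bb)=\int_\Omega\bU\cdot\bb-\langle\Sig,R\rangle .
\end{equation}
The choices $(R,\bb)=(-\K(\bar z)\eps(\bv),0)$ and $(R,\bb)=(\btau,-\dive\btau)$ give \eqref{adj1} and \eqref{adj2}. Conversely, subtracting \eqref{adj1} from \eqref{adj2} gives \eqref{repr}. So the transposition solution exists and is unique.

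Finally, take $R=\K'(\bar z)[d]\eps(\bar\bu)$ and $\bb=(\vp-\bar\vp)\bff$, so that $(\bv,\btau)=(\dot\bu,\dot\sig)$. Since $\omega\,\bN:\bar\bs=\bar\psi$ holds $\mu$-a.e., \eqref{repr} turns \eqref{primal} into \eqref{VI}.\qed

\subsection{Proof of Theorem \ref{pnorm}}

(i) By Lemma~\ref{diff}, minimality of $\bar z=z_p$ gives
\[
j'(z_p)d+\int_S\max_{N\in\partial\sigma_e(\sig_p(x))}\omega\,N:\dot\bs\ d\mu_p\ge0\qquad\forall\,z\in\Cad .
\]
The measurable selections of $\partial\sigma_e(\sig_p)$ form a convex, weakly-$*$ compact subset of $L^\infty$, and for each $z$ one of them attains the maximum. The minimax theorem yields a single selection $\bN_p$ for which \eqref{primal} holds for all $z\in\Cad$. By \eqref{weighted}, the density of $\mu_p$ lies in $L^2$. Hence \eqref{adjformal} has a weak solution in $H^1_D\times L^2$. Testing it with $\dot\bu$, and \eqref{linearized} with $\bU$, turns \eqref{primal} into \eqref{VI}.

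(ii) By Theorem~\ref{existence}, the designs $z_p$ with $p\ge16$ lie in a compact set, and $P_p(z_p)$ is bounded. As in case (B) above, \eqref{quasi} holds with $M$ independent of $p$. Proposition~\ref{reg} gives the uniform H\"older bounds, with some exponent $\alpha$ and radius $r$. Integrating over $\Omega(x,r')$, where $x\in S$ is a maximum point of $\psi_p$ and $r'\le r$, we find
\[
P_p(z_p)\ge\big(c\,(r')^2\big)^{1/p}\big(P_\infty(z_p)-C(r')^\alpha\big).
\]
The choice $r'=rp^{-1/\alpha}$ proves the first estimate. The second follows because $\Pi$ is locally Lipschitz and $J_p(z_p)\le\min J_\infty\le J_\infty(z_p)$.

(iii) Theorem~\ref{existence}, part (ii) and the Arzel\`a--Ascoli theorem give the convergence of $z_p$ and $\sig_p$. They also give $P_p(z_p)\to\ell:=P_\infty(\bar z)>0$. Put $\lambda=\Pi'(\ell)$. By H\"older's inequality and the definition of $\mu_p$,
\[
\mu_p(S)\le\Pi'(P_p(z_p)),\qquad\int_S\omega\,\bN_p:\bs_p\,d\mu_p=\Pi'(P_p(z_p))\,P_p(z_p).
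\]
The fields $\bN_p$ take values in the compact convex set $\partial\sigma_e(0)$. Along a subsequence, therefore, $(\mu_p,\bN_p\mu_p)\to(\mu,\bN\mu)$ weakly-$*$, with $\bN\in\partial\sigma_e(0)$ $\mu$-a.e. In the limit,
\[
\lambda\ell=\int_S\omega\,\bN:\bar\bs\,d\mu\le\int_S\bar\psi\,d\mu\le\ell\,\mu(S)\le\lambda\ell .
\]
Equality holds throughout, which is \eqref{compl}.

Now let $z\in\Cad$ be H\"older near $S$. The solutions of \eqref{linearized} at $z_p$ in the directions $z-z_p$ converge in $H^1\times L^2$ to the solution at $\bar z$. By \eqref{schauder} and (ii), their stresses are bounded in a H\"older norm near $S$, so they converge uniformly on $S$. Hence \eqref{primal} passes to the limit, and \eqref{VI} follows as before.\qed

\section{Conclusions}\label{conclusions}

For planar bodies satisfying Hypothesis~\ref{hyp}, the gradient terms already present in the model of \cite{source} suffice for a multiplier rule with pointwise stress control. The rule holds for every minimizer of the penalized peak stress, and for the constrained problem at almost every feasible threshold. In the latter case, the mass of the multiplier is the marginal cost of lowering the threshold. The same regularity estimate justifies $p$-norm aggregation with an error $O(p^{-1}\log p)$.

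Three questions remain open. We have no multiplier rule at the exceptional thresholds, a null set which could contain a prescribed value of $\ell$. Our H\"older exponent depends on the data and is not explicit. Finally, the proof does not extend to three dimensions. There, removing an oscillation of amplitude $a$ from a cell of size $h$ saves an energy of order $a^2h$, while the commutator is still of order $a^2$.

\end{document}
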